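# The Price of a Race: Tight Limits on Mixing and Bias for Asynchronous Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs sampling is often parallelized by letting several threads update a model without locks. This is known to preserve rapid mixing and accurate marginals when the model's total influence α is below 1. We determine what can happen on sparse models outside this regime. If a model of degree Δ mixes sequentially in K passes over its n variables, and reads are at most τ steps stale, then the worst-case asynchronous mixing time is exp(Θ(ΔτK)), for log n ≲ K ≲ n/(Δ²τ). At bounded degree, O(n log n) sequential mixing therefore guarantees asynchronous mixing in n^{O(τ)} steps, and this is optimal. The lower bound holds for every fixed α > 1, and for Ising models of degree three. On the same models, two threads move a one-variable marginal from almost 0 to almost 1.

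## 1 Introduction

Gibbs sampling repeatedly picks one of the n variables of a graphical model at random and redraws it given its neighbors. In the asynchronous, or Hogwild!, variant, several threads do this at once on shared memory. An update may then use a value that another thread has already overwritten, which is a *race*.

De Sa, Olukotun and Ré [1] analyzed this algorithm for discrete models in terms of the total influence α. Under Dobrushin's condition α < 1, they proved that delays of size τ barely affect the O(n log n) mixing bound and change each marginal by O(τ/n). They also bounded the bias for any bounded α, provided sequential marginals converge in O(n) steps. Finally, they gave an example in which asynchrony raises the mixing time from O(n log n) to exp(Ω(n)).

That example is dense, and its total influence grows with n. It leaves open the case that motivates the algorithm. If a model is sparse, has small total influence, and mixes optimally, is it safe to sample it asynchronously?

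A given variable in such a model is involved in a race only about once every n/τ passes, so one might expect the answer to be yes. We show that it is no, and we measure the worst case. Our contributions are as follows.

- For every α > 1, we construct a bounded-degree model with total influence at most α and sequential mixing time O(n log n), on which two threads produce a marginal error of 1 − o(1).
- We show that the asynchronous mixing time of this model is n^{Ω(τ)}. More generally, a sequential mixing time of nK can become exp(Ω((α−1)τK)).
- We prove a matching upper bound, nK·exp(O(ΔτK)), for all models of degree Δ, whatever the strength of their interactions.

## 2 Related Work

Lock-free Gibbs sampling was proposed by Smola and Narayanamurthy [2], and takes its name from the optimization method of Niu et al. [3]. Johnson et al. [4] analyzed the Gaussian case. The closest work to ours is [1], together with its extension by Daskalakis et al. [5], who bound the bias of global functions under Dobrushin's condition. Our construction takes two things from [1]: its two-variable bias example, and the idea of having one part of a model generate races while another detects them.

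Other parallel samplers correct for races or avoid them [6–9]. Our upper bound uses the fact behind [7, 8], that updates of non-adjacent variables commute. It also uses a standard small-cluster estimate of the kind found in [10].

Asynchrony can also be viewed as a perturbation of the dynamics. Cubitt et al. [11] and Crawford and De Roeck [12] prove stability results on lattices. An example in [11] shows that rapid mixing alone does not protect local observables, and Montañà-López et al. [13] show that local perturbations can destroy rapid mixing of quantum dynamics. Those examples choose the perturbation. Here it is fixed by the algorithm, it has strength only O(τ/n) per update, and the unperturbed chain must be a Gibbs sampler.

## 3 Modeling Asynchronicity

Let π be a strictly positive distribution on n finite-valued variables. It has *degree* at most Δ if, in some graph of maximum degree Δ, the conditional distribution $\pi_i$ of each variable depends only on its neighbors.

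We use the model of [1]. Step t chooses a uniformly random variable and reads each other variable j as $x_{j,\,t-d_{j,t}}$. It resamples the chosen variable given these values, producing the state $x_{t+1}$. We set $x_t=x_0$ for $t<0$. The sequential sampler has all delays $d_{j,t}$ equal to zero.

**Definition 1 (Schedules).** Let τ ≥ 1 be an integer. A schedule $(d_{j,t})$ is *τ-bounded* if its delays lie in $\{0,\dots,\tau\}$ and it is independent of the initial state and the sampler's random choices. A step is *late* if all its delays are at least τ/2. A τ-bounded schedule is *busy* if at least half of any τ+1 consecutive steps are late.

For example, τ+1 threads give a busy schedule if they write in turn ($d_{j,t}=\tau$) or in batches ($d_{j,t}=t \bmod (\tau+1)$). Our bounds are uniform over schedules, so the proofs treat the schedule as fixed.

**Definition 2 (Total Influence).** The total influence of π is
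$$\max_i\sum_{j}\ \max_{x,y\text{ differing only at }j}\ \|\pi_i(\cdot\mid x)-\pi_i(\cdot\mid y)\|_{\rm TV}.$$

**Definition 3 (Mixing and Estimation Times).** Let $P^{(t)}\mu$ be the law of $x_t$ when $x_0\sim\mu$. As in [1], the *mixing time* is the least t such that $\|P^{(t)}\mu-P^{(t)}\pi\|_{\rm TV}\le\epsilon$ for all μ. We write it as $t_{\rm seq}(\epsilon)$ or $t_{\rm hog}(\epsilon)$, with ε = 1/4 if omitted. The *1-sparse estimation time* is the least t such that, for all μ, every one-variable marginal of $P^{(t)}\mu$ is within ε of that of π.

Throughout, n ≥ 2, and c and C are positive absolute constants that may differ between statements.

## 4 The First Limit: Bias

Fix α > 1 and parameters satisfying
$$\frac{C\log n}{\min\{1,\alpha-1\}}\le K\le\frac{cn}{\alpha^2\tau}.\tag{1}$$

### 4.1 Bias Example

We build a model on n bits, the *amplifier*. A race at a leaf of a tree starts a pulse of ones that travels toward the root. The front of the pulse moves faster than its back, so one race keeps the root at 1 for a long time.

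If α ≤ 5/2, let k = 1 and δ = (α−1)/3. Otherwise let k = ⌊2(α−1)/3⌋ and δ = 1/2. In both cases
$$1+3k\delta\le\alpha,\qquad k\delta\ge(\alpha-1)/6 .$$
Set
$$\delta'=c_1\delta,\quad H=\lfloor\delta K/C_1\rfloor,\quad m=k\tau,\quad \ell=k\Big\lfloor\frac{n}{2000k^2\tau}\Big\rfloor,\quad J=mH .$$
The appendix fixes a small absolute constant $c_1$ and then a large one $C_1$. The constants in (1) are chosen last, so that
$$H\ge10\log n,\qquad k^2\tau H\le n/2000,\qquad K\le n.\tag{2}$$

**Components.** A *source* has bits $u_1,\dots,u_k,v_1,\dots,v_k$. We write U and V for the parities of its two halves.

A *gate* has two bits a and b, where b is its *output*. It is *on* if a = b = 1. Each gate also has an input value f. A *leaf* gate is fed by a source and has f = UV. Any other gate is fed by one or two gates, and f is the OR of their outputs.

**Wiring.** A *module* contains ℓ/k sources, each feeding k leaves. A balanced binary tree of gates merges these ℓ leaves and feeds a chain of H further gates. The last of these is the module's *exit*.

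There are m modules. A balanced binary tree of m−1 *merging* gates joins their exits. Its top gate is the *root*, whose output we call z. (If m = 1, the root is the exit.) The root feeds one last gate, the *memory*.

Every path from a leaf to its exit or to the root has between H and 3H gates. By (2), fewer than n/100 bits have been used. The rest are *idle* independent fair bits.

**Weights.** Let $J_g=J$ for the memory, and $J_g=J_{g'}+J$ when gate g feeds gate g′. For a source σ, let $J_\sigma$ be J plus the sum of $J_g$ over its leaves. Define
$$\pi\ \propto\ \prod_\sigma e^{-J_\sigma U_\sigma V_\sigma}\prod_g\psi_g(a_g,b_g,f_g),$$
with gate factors given by this table.

| $\psi_g$ | $a=b$ | $a\ne b$ |
|---|---|---|
| $b=f$ | $1$ | $\rho_b\,e^{-2J_g}$ |
| $b\ne f$ | $e^{-J_g}$ | $\rho_b\,e^{-J_g}$ |

Here $\rho_0=\delta/(1-\delta)$ and $\rho_1=\delta'/(1-\delta')$, except that the memory has $\rho_0=e^{-J}$.

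**Dynamics.** Up to an error of $e^{-J}$, Gibbs updates apply the following *ideal rules* to the values they read.

- An update of $u_i$ draws a fair *coin* ζ ∈ {0,1} and sets $u_i$ so that U = ζ(1−V). Updates of $v_i$ are symmetric.
- An update of b copies a.
- An update of a draws a uniform *mark* ξ ∈ [0,1]. If b = f, it writes b. If (b,f) = (0,1), it writes 1 exactly when ξ < δ, except that the memory writes 0. If (b,f) = (1,0), it writes 0 exactly when ξ < δ′.

An update of a with ξ < δ′ is called a *reset*.

For k = 1, a source is the two-variable example of [1]: only a race can create U = V = 1. Splitting each gate into two bits keeps the total influence near 1, because each input affects a with probability at most δ.

**Statement 1.** *The amplifier has total influence at most α, degree at most max{6, 3α}, and $t_{\rm seq}\le nK$.*

### 4.2 Bounding the Bias from Below

**Theorem 1.** *The amplifier has π(z = 1) ≤ 1/n. Under any busy schedule and from any initial distribution,*
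$$\mathbf P(z_t=1)\ge1-1/n\qquad\text{for all }t\ge nK .$$
*The asynchronous 1-sparse estimation time is infinite for every ε < 1 − 2/n.*

Taking τ = 1 and K = O(log n) shows that the threshold in Dobrushin's condition cannot be raised at all, even for two threads and optimally mixing models.

The theorem also limits improvements to Lemma 1 of [1]. For α > 1, that lemma bounds the difference between sequential and asynchronous marginals by $\alpha\tau tn^{-2}e^{(\alpha-1)t/n}$. For fixed α and τ, this tends to zero until t is nearly $n\log n/(\alpha-1)$. For α ≤ 2, Theorem 1 makes the difference 1 − o(1) at an absolute constant times that time. So the exponential factor is necessary, and its rate has the right order as α decreases to 1.

## 5 The Second Limit: Mixing Times

### 5.1 Mixing Time Example

Under the ideal rules, the memory keeps its initial value for as long as z = 1. For z to vanish, all m modules must be quiet together, and this is rare.

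**Theorem 2.** *Under any busy schedule, the amplifier has*
$$t_{\rm hog}\ge\exp\big(c(\alpha-1)\tau K\big).$$

### 5.2 Bounding the Mixing Time

A step updates a neighbor of one of the previous τ updated variables with probability at most Δτ/n. So ΔτK bounds the expected number of races in nK steps. The next theorem says that the slowdown is at most exponential in this number.

**Theorem 3.** *Let π have degree at most Δ and $t_{\rm seq}\le nK$, where Δ, K ≥ 1 and Δτ log(nK) ≤ cn. For every τ-bounded schedule and every ε ≤ 1/4,*
$$t_{\rm hog}(\epsilon)\le nK\exp(C\Delta\tau K)\log(1/\epsilon).$$

Thus the jump from O(n log n) to exp(Ω(n)) found in [1] cannot occur at bounded degree and bounded delay. Every O(n log n) bound for a strictly positive bounded-degree model, such as those of [10] for Ising models in the uniqueness region, yields a polynomial asynchronous bound.

### 5.3 A Pairwise Example: Ising Model

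The lower bounds do not need higher-order factors.

**Theorem 4.** *If C log n ≤ K ≤ cn/τ, there is an Ising model of degree 3, with non-uniform couplings and fields, that has $t_{\rm seq}\le nK$ and satisfies the conclusions of Theorem 1. Under every busy schedule it has $t_{\rm hog}\ge\exp(c\tau K)$.*

**Corollary 1.** *Let Δ ≥ 3 and C log n ≤ K ≤ cn/(Δ²τ). Over all models of degree at most Δ with $t_{\rm seq}\le nK$, and all τ-bounded schedules,*
$$\sup t_{\rm hog}=\exp\big(\Theta(\Delta\tau K)\big).$$

The upper bound is Theorem 3. The lower bound is Theorem 4 for Δ < 6, and Theorem 2 with α = Δ/3 otherwise.

For fixed Δ and τ, a sequential bound therefore guarantees polynomial asynchronous mixing if and only if it is O(n log n). A sequential bound of O(n²) already permits exp(Ω(n)) with two threads.

### 5.4 Proof Outline

For Theorem 2, we show that each exit is 0 at a given time with probability $e^{-\Omega(H)}$, even after conditioning on the previously examined modules. These probabilities multiply.

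For Theorem 3, the natural plan is to wait for a full mixing time with no races. This is not enough by itself, because conditioning on such a rare event might destroy sequential mixing. We instead group update sequences into classes that differ only by commuting updates, so that the sequential kernel is constant on each class. We then show that most classes contain an exp(−O(ΔτK)) fraction of race-free sequences.

## 6 Conclusion

On sparse models, the worst-case cost of asynchrony is exponential in the number of races per sequential mixing time. The guarantees of [1] for α < 1 fail for every α > 1.

Our examples use strong interactions, with log-weights of order log² n when α and τ are fixed and K = Θ(log n). We claim no lower bound for uniformly bounded interactions. We also do not settle the case α = 1, or the upper bound for unbounded delays.

## Appendix A: Proofs

We state six lemmas, derive the results from them, and then prove the lemmas. The Ising variant comes last.

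### A.1 Statements of Lemmas

The *ideal chain* is the process that follows the ideal rules exactly.

**Lemma 1.** *Every conditional distribution of the amplifier is within total variation $e^{-J}$ of its ideal rule. Hence, under any schedule and from any history, the true and ideal chains can be coupled to agree for t steps except with probability $te^{-J}$.*

**Lemma 2.** *If $C_1$ is large enough, the ideal sequential chain has the following properties at time ⌊nK⌋. From any start, z = 0 except with probability $n^{-2}$. The laws from any two starts are within total variation 1/8.*

For the next two lemmas, divide the steps into *windows* of length w = ⌈n/k⌉, and group the windows into *rounds* of 8k. By (2), w ≥ 2000J, and so w ≥ 2000τ. The *core* of a window omits its first τ and last τ steps. An update in a core sees all writes from earlier windows. A gate is *settled* at time t if it is on at all times t−τ,…,t.

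Fix a gate $g^*$ that is an exit or the root. Let S consist of the bits of $g^*$ and of everything below it. In the ideal chain, S evolves without reading other bits.

To allow for conditioning, we fix a set F of steps. Steps outside F do not update S. Steps in F are independent, and choose each bit of S with the same probability θ ∈ [1/n, 2/n]. We assume that the schedule is busy and that F is *dense*, meaning that it contains at least 9/10 of every window under consideration. The ordinary sampler has F equal to all steps and θ = 1/n.

A gate *advances* in a round if it gets exactly two updates in that round:

- an update of a with mark below δ, in the core of one of the first k windows;
- an update of b, in the core of one of the last k windows.

**Lemma 3.** *There is an absolute constant $c_0\in(0,1)$, independent of $c_1$, such that the following holds with $q=c_0\delta$. In any round of the ideal chain, given any history:*

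*(a) any specified gate of S advances with probability at least q;*

*(b) with probability at least q, some leaf of S is settled at the end of the round.*

We fix $c_1=c_0/8000$, so that δ′ = q/8000. Let $N=\lceil10H/q\rceil$ and $T_0=8kw(N+1)$. Since $T_0=O(nH/\delta)$, we can take $C_1$ large enough that $T_0\le nK$.

**Lemma 4.** *In the ideal chain, the output of $g^*$ at time s is 0 with probability at most $e^{-H/3}$ in each of these cases:*

*(a) $s\ge T_0$, given any history up to time $s-T_0$;*

*(b) s ≥ 0, and all gates of S are on at time 0.*

The last two lemmas concern a general model satisfying the assumptions of Theorem 3. Let W = ⌊n/(120Δ)⌋, and let T be the least multiple of W that is at least nK. By taking c small, we may assume that W/τ exceeds any fixed multiple of log(nK). Also T ≤ 2nK and T/W = O(ΔK).

Fix any history, and cut the next T steps into *blocks* of length W. The last τ steps of the history, if any, count as the block before the first. Two steps *interact* if their variables are equal or adjacent. The *clusters* of a block are the connected components of this relation within the block. A step is *isolated* if it interacts with no other step in its own block or the preceding one.

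A sequence of T variable choices is *tame* if:

1. every block has at least W/2 isolated steps;
2. every cluster has size at most W/(8τ);
3. the squared sizes of all clusters sum to at most 30T.

**Lemma 5.** *A uniformly random sequence is tame with probability at least 7/8.*

Two sequences are *equivalent* if one arises from the other by interleaving the clusters of each block differently, keeping the order within each cluster. Equivalent sequences have the same clusters, so tameness is a property of the class. A sequence is *race-free* if no step updates a neighbor of a variable updated in the preceding τ steps, including steps of the history.

**Lemma 6.** *In every tame class, the fraction of race-free sequences is at least $\beta=\exp(-242\,\tau T/W)$.*

### A.2 Proofs of Bias Results

**Proof of Statement 1.** A source bit has 4k−1 neighbors. A leaf bit has at most 2k+4, and any other bit has at most 6. So the degree is at most 4k+2 ≤ max{6, 3α}.

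Under the ideal rules, the total influence on a bit b is 1. On a bit a it is at most 1+2kδ, since b contributes at most 1 and each of at most 2k input bits contributes at most δ. On a source bit it is at most (k−1)+k/2. Since k = 1 or δ = 1/2, all of these are at most 1+3kδ−δ.

By Lemma 1, passing to the true conditionals adds at most $2(4k+2)e^{-J}\le1/n\le\delta$. So the total influence is at most 1+3kδ ≤ α.

By Lemmas 1 and 2, the true sequential laws at time ⌊nK⌋ from any two starts are within $1/8+2nKe^{-J}\le1/4$. ∎

**Proof of Theorem 1.** Start the sequential chain from π. Lemmas 1 and 2 give
$$\pi(z=1)\le n^{-2}+nKe^{-J}\le1/n.$$

For t ≥ nK, run the true asynchronous chain until time $t-T_0$, and couple it to the ideal chain from then on. Lemma 4(a), applied to the root, gives
$$\mathbf P(z_t=0)\le e^{-H/3}+nKe^{-J}\le1/n.$$

If all gates start on, Lemma 4(b) gives the same bound for t < nK. From that start, the marginal of z is wrong by at least 1−2/n at every time. ∎

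### A.3 Proofs of Mixing Time Results

**Proof of Theorem 2.** Let $t^*=\lfloor e^{J/4}\rfloor$, and consider only the rounds that meet $[0,t^*]$. Start the ideal chain with all gates on.

Let $\mathcal G_0$ record which steps update the merging gates or the memory, together with their chosen bits and marks. Let $\mathcal G_j$ add the same information, including coins, for modules 1,…,j.

*Tracing a zero.* Fix $t\le t^*$. If a bit of a merging gate is 0 at some time, then its last update wrote 0. There are three possibilities.

- It was an update of b, and it read a = 0.
- It was an update of a other than a reset, and it read b = 0.
- It was a reset, and it read 0 from every input.

Trace these implications backward from $z_t=0$. Times strictly decrease, and the trace depends only on $\mathcal G_0$ and the delays. If it reaches the initial value of a merging gate, then $z_t=0$ is impossible. Otherwise it reaches each exit once. So there are $\mathcal G_0$-measurable times $s_1,\dots,s_m\in[0,t]$ such that $z_t=0$ implies all the events
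$$A_j=\{\text{exit }j\text{ has output }0\text{ at time }s_j\}.$$

*Multiplying over modules.* Let $F_j$ be the set of steps not recorded in $\mathcal G_{j-1}$, and let $D_j\in\mathcal G_{j-1}$ be the event that $F_j$ is dense. Given $\mathcal G_{j-1}$, the steps of $F_j$ choose independently and uniformly among at least n/2 remaining bits. Lemma 4(b) therefore gives
$$\mathbf P(A_j\cap D_j\mid\mathcal G_{j-1})\le e^{-H/3}.$$

Let D be the event that the steps updating idle bits form a dense set. Then D implies every $D_j$. Since $A_j\in\mathcal G_j$,
$$\mathbf P(\{z_t=0\}\cap D)\le e^{-mH/3}=e^{-J/3}.$$

A step is non-idle with probability at most 1/100. So a given window violates D with probability at most $(e/10)^{w/10}\le e^{-J}$. It follows that
$$\mathbf P(z_t=0\text{ for some }t\le t^*)\le t^*e^{-J/3}+(t^*+8k)e^{-J}\le1/20 .$$

*The memory.* If z stays 1, the memory stays on. If the memory instead starts at a = b = 0, it stays there forever in the ideal chain. By Lemma 1, the true laws from these two starts are at distance at least 4/5 at every time up to $t^*$. One of them is therefore more than 1/4 from $P^{(t)}\pi$.

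Hence $t_{\rm hog}>e^{J/4}$, and $J=k\tau H\ge(\alpha-1)\tau K/(12C_1)$. ∎

**Proof of Theorem 3.** Fix a history with current state x. Updates in different clusters of a block involve distinct non-adjacent variables, so their sequential kernels commute. All sequences in a class $\mathcal E$ thus have the same sequential kernel $Q_{\mathcal E}$. Define
$$\nu=\sum_{\mathcal E\text{ tame}}\mathbf P(\mathcal E)\,Q_{\mathcal E}(x,\cdot).$$
This measure is bounded above by the T-step sequential law from x. By Lemma 5, its mass is at least 7/8.

Along a race-free sequence, every neighbor is read at its current value, so the asynchronous kernel equals the sequential one. By Lemma 6, the asynchronous law after T steps is at least βν.

Now take two histories ending at the same time, with corresponding measures ν and ν′. Since $T\ge t_{\rm seq}$, the two sequential laws have overlap at least 1/2. So ν and ν′ have overlap at least 1/2 − 1/8 − 1/8 = 1/4. We can therefore couple the two asynchronous runs to be in the same state after T steps with probability at least β/4.

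It remains to remove differences in stale values. Let B be the set of at most 2τ variables that either run updated in its last τ steps. If the current states agree, then the last τ+1 states agree outside B.

Use the same random choices in both runs for τ more steps. With probability at least $(1-2\Delta\tau/n)^\tau\ge2^{-\tau}$, none of these steps chooses a neighbor of B. The runs then make identical writes. They now share τ+1 consecutive states, and so can be kept together forever.

Each period of T+τ steps thus merges the runs with probability at least $2^{-\tau}\beta/4$, whatever happened before. Consequently
$$t_{\rm hog}(\epsilon)\le(T+\tau)\big\lceil2^{\tau+2}\beta^{-1}\log(1/\epsilon)\big\rceil .$$
The theorem follows from T ≤ 2nK and T/W = O(ΔK). ∎

### A.4 Proofs of Lemmas

**Proof of Lemma 1.** Note that $\rho_0,\rho_1\le1$, and that changing f multiplies $\psi_g$ by $e^{\pm J_g}$.

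The bit $a_g$ occurs only in $\psi_g$. If b = f, the odds of a ≠ b are at most $e^{-2J_g}$. If b ≠ f, they are exactly $\rho_b$. This matches the ideal rule to within $e^{-J}$.

For $b_g$, the factor $\psi_g$ gives odds at most $e^{-J_g}$ for b ≠ a against b = a, both when a = f and when a ≠ f. The gate g′ that g feeds, if there is one, changes these odds by a factor of at most $e^{J_{g'}}$. So the odds are at most $e^{-J}$.

For $u_i$, if V = 0 then no factor depends on $u_i$, so it is uniform. If V = 1, the odds of U = 1 are at most $\exp(-J_\sigma+\sum_gJ_g)=e^{-J}$, where the sum runs over the source's leaves. The case of $v_i$ is symmetric. ∎

**Proof of Lemma 2.** Call a source *clear* if UV = 0. Call a gate clear if a = b = 0 and everything feeding it is clear. In the ideal sequential chain, clear components stay clear.

Divide time into passes of n steps, and let γ = δ′/20. Any update clears a source. A gate with clear inputs is cleared in a pass if its only updates are a reset followed by an update of b. This has probability
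$$\binom n2n^{-2}\delta'(1-2/n)^{n-2}\ge\gamma.$$

Let $R_g$ be the number of passes until g is clear. A geometric variable G with success probability γ satisfies $\mathbf Ee^{\gamma G/2}\le2$. Therefore
$$\mathbf Ee^{\gamma R_g/2}\le2\sum_{h\text{ feeding }g}\mathbf Ee^{\gamma R_h/2},$$
and for a source the corresponding expectation is at most 2. By induction, the expectation for the memory is at most $4^{3H+2}$. So everything is clear after ⌈20H/γ⌉ passes, except with probability $e^{-H}\le n^{-2}$.

Next we couple two copies in which everything is clear. Idle bits agree once they have been updated. For sources, both copies use the same source, half and coin. Two consecutive updates of a source, one in each half and both with coin 0, give U = V = 0 in both copies. This happens within O(log n) updates of that source, except with probability $n^{-3}$. The parities agree from then on.

The copies now differ at an even number of positions in each half. Pair up these positions within each half. When the first copy chooses a position in a pair that still disagrees, let the second choose its partner. Otherwise let it choose the same position. Either both copies flip their chosen bit or neither does. So no disagreement is created, and a flip in a pair removes that pair.

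Consider a pair in the u-half. It is removed within two updates of the source if the first is in the v-half with coin 0 and the second flips a bit of the pair. This has probability $\frac14\cdot\frac1{2k}$. The v-half is symmetric. So O(k log n) updates of the source remove all pairs, except with probability $n^{-3}$.

By a Chernoff bound, within O(n log n) steps every source receives this many updates and every idle bit is updated, except with probability 1/n. The total time is O(nH/δ), which is at most ⌊nK⌋ for large $C_1$. The total failure probability is below 1/8. ∎

**Proof of Lemma 3.** Each core contains at least w/2 steps of F, and $1\le kw\theta\le4$.

(a) There are at least $(kw/2)^2$ choices for the two steps. They give disjoint events, each of probability at least $\theta^2\delta(1-2\theta)^{8kw}$. The total is Ω(δ).

(b) Fix one module in S. For each of its sources σ and each j ≤ k, consider windows 4j−3,…,4j of the round. Let $E_{\sigma,j}$ be the event that all of the following hold.

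1. In these four windows, σ is updated exactly four times. The first core has a u-update with coin 0. The second core has a v-update with coin 0. The third core has a u-update at a step s and a v-update at a late step s′, both with coin 1, where 0 < s′−s ≤ ⌈τ/2⌉.
2. In the fourth window, exactly one step updates the a-bit of a leaf of σ. This step lies in the core and has mark below δ.
3. That leaf has exactly one other update in the round. It is an update of b, in the core of one of the last k windows.

On this event, the first two updates give U = V = 0, whatever the history. Step s sets U = 1. Step s′ is late, so it still reads U = 0 and sets V = 1. The leaf then reads f = 1, sets a = 1, and copies it to b. So the leaf is settled at the end of the round.

We count the ways to specify the six steps. For each gap s′−s, busyness gives at least w/2−2τ pairs in the core with s′ late. Requiring both steps to lie in F removes at most w/5 of them, which leaves at least w/4. So there are Θ(wτ) choices of (s,s′), and $\Theta(k\tau w^5)$ choices for all six steps. There are $k^5$ choices of bits.

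The prescribed choices, coins and mark have probability $\theta^6\delta/16$. The remaining steps must avoid O(k) bits for O(w) steps, and two bits for O(kw) steps, which has probability Ω(1). Different specifications give disjoint events. Hence
$$\mathbf P(E_{\sigma,j})=\Theta\big((kw\theta)^5k\tau\theta\delta\big)=\Theta(\delta k\tau/n).$$

If two different events $E_{\sigma,j}$ both occur, their twelve prescribed steps are distinct. (For a common source, condition 3 forces different leaves.) A union bound over specifications shows that the joint probability is $O((\delta k\tau/n)^2)$.

There are ℓ = Θ(n/(kτ)) events. If Z counts those that occur, then $\mathbf EZ=\Theta(\delta)$ and $\mathbf EZ^2=O(\delta)$. So
$$\mathbf P(Z>0)\ge(\mathbf EZ)^2/\mathbf EZ^2=\Omega(\delta).$$
None of these events involves δ′, so the constants do not depend on $c_1$. ∎

**Proof of Lemma 4.** (a) Consider the round containing time s and the N rounds before it. At the start of each, we maintain a *pulse*: a possibly empty run of consecutive settled gates on a path from a leaf to $g^*$. The pulse starts empty and changes as follows.

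- If the pulse is empty, put Y = 0. The round *succeeds* if some leaf is settled at its end, and one such leaf becomes the pulse.
- Otherwise, let Y be the largest j such that the lowest j gates of the pulse all receive a reset in this round. Remove these gates. If the pulse did not contain $g^*$, the round succeeds when the next gate above the pulse advances. That gate is then appended, unless the whole pulse was removed. If the pulse contained $g^*$, the round succeeds automatically.

The gates that are not removed stay on throughout the round. Indeed, the lowest is settled and receives no reset, and each higher one is settled and always reads f = 1. An appended gate also reads f = 1, so it ends the round settled. Thus the pulse is well defined.

Given the earlier rounds, a union bound over j distinct steps gives $\mathbf P(Y\ge j)\le r^j$, where
$$r=8kw\theta\delta'\le32\delta'=q/250.$$
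So the conditional expectation of $2^Y$ is at most 1+2r. Let Λ be the sum of Y over the N+1 rounds. Since N+1 ≤ 12H/q,
$$\mathbf P(\Lambda\ge H)\le2^{-H}e^{2r(N+1)}\le e^{-H/2}.\tag{3}$$

Let X count the successes in the first N rounds. By Lemma 3, X dominates a binomial variable of mean at least 10H. Hence $\mathbf P(X\le5H)\le e^{-H}$.

Suppose that Λ < H and X > 5H. Until the pulse reaches $g^*$, each success adds a gate unless the pulse is emptied in that round, which requires Y ≥ 1. If the pulse did not reach $g^*$ in the first N rounds, its length would be at least X−2Λ > 3H. This is impossible, so it reaches $g^*$.

The pulse began at a leaf, so removing $g^*$ would require Λ ≥ H. Therefore $g^*$ is on throughout the last round. The failure probability is at most $e^{-H/2}+e^{-H}\le e^{-H/3}$.

(b) By (a), we may assume $s<T_0$. Take a whole path from a leaf to $g^*$ as the initial pulse, and apply (3) to the first N+1 rounds. ∎

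**Proof of Lemma 5.** A fresh step interacts with a given step with probability at most p = (Δ+1)/n, and Wp ≤ 1/60.

A cluster of size at least j containing a given step includes a tree on j steps through that step. By Cayley's formula, its probability is at most
$$\binom{W-1}{j-1}j^{j-2}p^{j-1}\le(eWp)^{j-1}\le10^{-(j-1)}.$$
So the cluster of a given step has expected size at most 10/9, and the expected sum of squared cluster sizes is at most 10T/9. By Markov's inequality, condition 3 fails with probability at most 1/27. Condition 2 fails with probability at most $T\cdot10^{1-W/(8\tau)}\le1/27$.

For condition 1, reveal a block in order. The number of its steps that interact with an earlier step of this or the preceding block is dominated by Bin(W, 1/30). Revealing it in reverse gives the same bound for steps that interact with a later step of the block. Each count exceeds W/4 with probability at most $(4e/30)^{W/4}\le e^{-W/4}$. So condition 1 fails with probability at most $2Te^{-W/4}\le1/27$.

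The three failure probabilities sum to less than 1/8. ∎

**Proof of Lemma 6.** Different clusters of a block use disjoint sets of variables. A uniform member of a class is therefore obtained by interleaving the clusters uniformly, independently in each block. The result is race-free if, in every block,

- the first τ positions hold isolated steps, and
- any two steps of one cluster are more than τ positions apart.

The first condition excludes races across block boundaries, and the second excludes races within blocks.

In a given block, the first condition has probability at least $((W/2-\tau)/W)^\tau\ge4^{-\tau}$. Condition on the contents of these τ positions. Place the clusters of size at least 2 one at a time, leaving the singletons until last.

A cluster of size j takes a uniform j-subset of the M vacant positions. At least W/4 isolated steps are still unplaced, so M ≥ j+W/4. The probability that consecutive chosen positions have at least τ vacant positions between them is
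$$\frac{\binom{M-(j-1)\tau}{j}}{\binom Mj}=\prod_{i=0}^{j-1}\Big(1-\frac{(j-1)\tau}{M-i}\Big)\ge\Big(1-\frac{4j\tau}W\Big)^j\ge e^{-8j^2\tau/W}.$$
The last inequality uses j ≤ W/(8τ).

Multiplying over all clusters and blocks, and using condition 3, gives at least
$$4^{-\tau T/W}e^{-240\tau T/W}\ge\beta. \qquad ∎$$

### A.5 Proof of the Ising Result

**Proof of Theorem 4.** Use the amplifier's parameters and wiring with k = 1 and δ = 1/2. Add a bit y to each source (u,v), and let y be the input of that source's leaf. Fewer than n/100 bits are still in use.

Let λ = log((1−δ′)/δ′). Put $M_g=4J$ at the root, and $M_g=M_{g'}+2J$ for each gate g below it, where g feeds g′. Let log π be, up to a constant, the sum of the following terms.

- For each gate other than the memory, with I the sum of its input bits:
$$a\big(M_g(I+b-1)+\lambda b\big)-(M_g-J)b.$$
- For the memory:
$$a\big(2J(b+z)-3J\big)-Jb.$$
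- For each source, with leaf g and $B=M_g+J$:
$$y\big(2B(u+v)-3B\big)-(2B+J)uv.$$

This is a quadratic function of bits, so π is an Ising model. Its degree is 3.

The conditional log-odds are as follows, where g′ denotes the gate that g feeds. For the root, read $M_{g'}=2J$.

| Bit | Log-odds of the value 1 |
|---|---|
| $a_g$ | $M_g(I+b_g-1)+\lambda b_g$ |
| $b_g$ | $(M_g+\lambda)a_g-M_g+J+M_{g'}a_{g'}$ |
| memory $a$ | $2J(b+z)-3J$ |
| memory $b$ | $2Ja-J$ |
| $y$ | $2B(u+v)-3B+M_ga_g$ |
| $u$ (symmetrically $v$) | $2By-(2B+J)v$ |

So Lemma 1 holds with four changes to the ideal rules:

- a gate that reads two inputs equal to 1 always writes a = 1;
- the memory writes a = bz;
- y is set to uv;
- u is set to (1−v)·max{ζ, y}, and symmetrically for v.

We now check the remaining arguments.

In Lemma 2, call a source clear when uv = y = 0. An update of u followed by an update of y clears it, and this has constant probability in each pass. It then stays clear and evolves as before. The argument for gates is unchanged.

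In Lemma 3(b), use the cores of the round's eight windows for the following updates, in order:

1. an update of u;
2. an update of y;
3. an update of u with coin 0;
4. an update of v with coin 0;
5. the racing pair (s,s′);
6. an update of y;
7. an update of the leaf's a with mark below δ;
8. an update of the leaf's b.

Require that these five bits get no other updates in the round. The first two updates force y = 0, the race then gives u = v = 1 as before, and the sixth window sets y = 1. Each of the three extra steps contributes a factor Θ(wθ) = Θ(1), so both moment estimates keep their order. We take $c_0$ small enough to cover both models.

Lemma 4 uses only that a settled gate stays on if it has no reset or always reads f = 1, and that an advancing gate reading f = 1 becomes settled. Both facts still hold. So do the three implications used to trace a zero. The memory still stays on while z = 1, and stays at (0,0) if it starts there.

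The proofs of the sequential bound in Statement 1 and of Theorems 1 and 2 therefore apply, with J = τH = Ω(τK). ∎
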